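\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title[Boundary stabilization with an arbitrary delay]{Boundary stabilization of a one-dimensional wave equation by a sign-switching feedback with an arbitrary time-delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a string of length $\ell$ under the delayed boundary feedback $y_x(\ell,t)=\mu\sigma(t)y_t(\ell,t-\tau)$, where the switching signal $\sigma$ takes the values $-1,0,1$. For $\tau=2\ell$ and $\sigma\equiv1$, exponential stability is known for $\mu\in(0,1)$. We prove that, for every $\mu\in(0,1)$ and every given delay $\tau>0$, a suitable signal drives the energy of every solution to zero. The decay can be made exponential if and only if $\tau/\ell$ is rational. In that case the signal is explicit, periodic and independent of $\mu$, and one value of $\mu$ brings the string to rest in finite time. Changes of sign are necessary unless $\tau$ is a multiple of $2\ell$, and for $\mu=1$ no delay and no signal give stability.
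\end{abstract}

\maketitle

\section{Introduction}

We consider the following wave equation in $(0,\ell)$, with a delayed boundary feedback:
\begin{align}
&y_{tt}(x,t)-y_{xx}(x,t)=0, && (x,t)\in(0,\ell)\times(0,+\infty),\label{e1}\\
&y(0,t)=0, && t\in(0,+\infty),\label{e2}\\
&y_x(\ell,t)=0, && t\in(0,\tau),\label{e3}\\
&y_x(\ell,t)=a(t)\,y_t(\ell,t-\tau), && t\in(\tau,+\infty),\label{e4}\\
&y(x,0)=y_0(x),\quad y_t(x,0)=y_1(x), && x\in(0,\ell).\label{e5}
\end{align}
Here $\ell,\tau>0$, and the \emph{gain} $a$ is a real, measurable, locally bounded function on $[\tau,+\infty)$. Our stabilizing gains have the form $a=\mu\sigma$, where $\mu$ is a prescribed constant and $\sigma$ is a \emph{switching signal}: a function with values in $\{-1,0,1\}$ and finitely many jumps in each bounded interval. The controller may thus connect the feedback, disconnect it or reverse it. The energy is
\[
E(t)=\frac12\int_0^\ell\big(|y_x(x,t)|^2+|y_t(x,t)|^2\big)\,dx .
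\]
The system is \emph{strongly stable} if $E(t)\to0$ for all data of finite energy. It is \emph{exponentially stable} if $E(t)\le Me^{-\omega t}E(0)$ with $M,\omega>0$ independent of the data.

\medskip

Arbitrarily small delays can destroy the effect of a boundary damping \cite{DLP}, but some special delays are compatible with exponential decay \cite{G}. Ammari, Chentouf and Smaoui \cite[Theorem 2.3]{ACS} proved that \eqref{e1}--\eqref{e5} is exponentially stable when $\tau=2\ell$ and $a\equiv\mu\in(0,1)$. Numerical schemes for this case are studied in \cite{AG}. For constant gains, Wang, Guo and Krstic \cite{WGK} gave necessary and sufficient stability conditions when $\tau$ is an even multiple of $\ell$, and proved instability when it is an odd multiple. The most complete statement we know is that of Zhou, Feng and Wang \cite[Remark 8]{ZFW}, who indicate that it follows by their method. In our notation, it says that a constant gain gives exponential stability exactly when
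\begin{equation}\label{const}
\tau=2p\ell\quad\text{for an integer }p\ge1,\qquad 0<(-1)^{p+1}a<\tan\frac{\pi}{4p}.
\end{equation}
So the admissible delays form a discrete set, and the admissible gains shrink to zero as the delay grows.

\medskip

Switching has also been used, again with delays that are multiples of $2\ell$. In \cite{GT} the delay switches between $4\ell$ and $8\ell$, and in \cite{ANP} an undelayed feedback alternates with one delayed by $2\ell$. An arbitrary delay can be compensated by an infinite-dimensional observer and predictor \cite{GXH}, but the controller is then no longer of the form \eqref{e4}. In finite dimension, the use of time-dependent gains in an output feedback is classical. We mention periodic deadbeat control \cite{MAW}, Brockett's problem \cite{B}, and the act-and-wait method for delayed feedback \cite{IS}. From the last of these we borrow the idea of disconnecting the feedback in order to erase its memory.

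\medskip

Our main result is that, with a suitable switching signal, the whole interval $\mu\in(0,1)$ of \cite{ACS} is admissible for \emph{every} delay. More precisely, we prove the following.

First, let $\tau/(2\ell)=p/q$ in lowest terms. We give an explicit signal of period $\tau+8\ell$, independent of $\mu$, for which all solutions satisfy
\[
E\big(t+q(\tau+8\ell)\big)=(1-2\mu^q)^2E(t),\qquad t\ge q\tau .
\]
This gives exponential stability for every $\mu\in(0,1)$, and extinction in finite time for $\mu=2^{-1/q}$ (Theorem \ref{rat}).

Second, let $\tau/\ell$ be irrational. For each $\mu\in(0,1)$ we construct a signal that gives strong stability (Theorem \ref{irr}). In this case no gain $a$ gives a decay rate valid for all data of finite energy (Theorem \ref{neg}).

Third, we show that the other features of these results are necessary. For $\mu=1$, no delay and no signal give strong stability. If $\tau$ is not a multiple of $2\ell$, no gain of one sign gives strong stability, however it depends on time (Theorem \ref{neg}). For rational $\tau/\ell$, our extinction time is within a factor $6$ of the best possible with any gain, and our decay rate has the optimal order $\mu^q$ as $\mu\to0$ (Theorem \ref{opt}).

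All our signals are designed from the exact values of $\tau$ and $\ell$. We do not classify the amplitudes $\mu>1$.

\medskip

Section 2 contains the well-posedness and the two stability theorems. Section 3 establishes their sharpness, and Section 4 works out two examples.

\section{Well-posedness and stability of the closed loop}

\subsection{Well-posedness}
Throughout, $L=2\ell$, and $a$ is extended by $0$ on $[0,\tau)$. The energy space is
\[
\cV=\{\varphi\in H^1(0,\ell):\varphi(0)=0\}\times L^2(0,\ell).
\]
We allow complex data. Since $a$ is real, this changes neither the stability properties nor the operator norms below.

\begin{theorem}\label{wp}
For every $(y_0,y_1)\in\cV$, the system \eqref{e1}--\eqref{e5} has a unique solution with $(y,y_t)\in C([0,+\infty);\cV)$. It is given by $y(x,t)=\int_{t-\ell-x}^{t-\ell+x}f(s)\,ds$, where $f(-\ell\pm x)=\frac12(y_0'(x)\pm y_1(x))$ for $x\in(0,\ell)$ and
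\begin{equation}\label{rec}
f(t)+f(t-L)=a(t)\big(f(t-\tau)-f(t-\tau-L)\big),\qquad t>0 .
\end{equation}
The right-hand side is read as $0$ for $t<\tau$. Moreover, $E(t)=\int_{t-L}^t|f(s)|^2ds$.
\end{theorem}

\begin{proof}
As in \cite{G,ACS}, we use d'Alembert's formula. The finite energy solutions of \eqref{e1}--\eqref{e2} are the functions $\Theta(t+x)-\Theta(t-x)$ with $\Theta\in H^1_{\rm loc}([-\ell,+\infty))$. Put $f(t)=\Theta'(t+\ell)$. The initial conditions and the energy then take the stated form, and
\[
y_x(\ell,t)=f(t)+f(t-L),\qquad y_t(\ell,t)=f(t)-f(t-L).
\]
Hence \eqref{e3}--\eqref{e4} is equivalent to \eqref{rec}. This relation determines a unique $f\in L^2_{\rm loc}([-L,+\infty))$, by steps of length $\min(\tau,L)$.
\end{proof}

We fix representatives for which \eqref{rec} holds pointwise. Let $\cH$ be the space of locally square integrable functions on $\R$ with $X(s+L)=-X(s)$, normed by $\|X\|^2=\int_0^L|X|^2$. Let $X_t\in\cH$ be the function that agrees with $f$ on $[t-L,t)$. The map $(y_0,y_1)\mapsto X_0$ is an isomorphism of $\cV$ onto $\cH$, and
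\[
E(t)=\|X_t\|^2,\qquad X_t=\Phi(t)X_0 ,
\]
where the linear operators $\Phi(t)$ are bounded uniformly on bounded time intervals. The shift $(SX)(s)=X(s-\tau)$ is diagonal in an orthonormal basis of $\cH$:
\[
e_k(s)=L^{-1/2}e^{\ii(2k+1)\pi s/L},\qquad Se_k=\zeta_ke_k,\qquad \zeta_k=e^{-\ii(2k+1)\pi\tau/L},\qquad k\in\Z .
\]

We shall also use a representation formula, of the kind developed for general difference equations in \cite{CMS}. Let $\gamma_0\equiv1$. For $j\ge1$, let $\gamma_j=0$ on $[-L,\tau)$ and
\begin{equation}\label{gam}
\gamma_j(t)=\gamma_j(t-L)+a(t)\big(\gamma_{j-1}(t-\tau)+\gamma_{j-1}(t-\tau-L)\big),\qquad t\ge\tau .
\end{equation}
By induction, $\gamma_j(t)=0$ for $j\ge1$ and $t<j\tau$. Substitution in \eqref{rec} shows that
\begin{equation}\label{rep}
f(t)=\sum_{j\ge0}\gamma_j(t)X_0(t-j\tau).
\end{equation}

\subsection{A switching block}
Both stability theorems rest on one finite switching pattern. It passes a measurement through the delay $d$ times and cancels all its intermediate effects on the string.

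For an integer $d\ge1$ and $\eps=\pm1$, define words $w_k=(w_k(0),\dots,w_k(3))$, $1\le k\le d$, as follows. If $d=1$, let $w_1=(0,\eps,0,0)$. If $d\ge2$, let
\begin{equation}\label{words}
w_1=(1,-1,0,0),\qquad w_k=(1,-1,1,-1)\quad(1<k<d),\qquad w_d=(0,\eps,-\eps,0).
\end{equation}
Given $\mu\in(0,1)$, we say that $a$ \emph{has a $(d,\eps)$-block at} $s>0$ if
\[
a(s)=a(s+L)=0,\qquad a(s+k\tau+rL)=\mu w_k(r)\quad(1\le k\le d,\ 0\le r\le3).
\]
We do not require these times to be distinct. Put $\kappa=(1+\mu)/(1-\mu)$.

\begin{lemma}\label{block}
Suppose that $a$ has a $(d,\eps)$-block at $s$, and let $z_k=f(s+k\tau-L)$ for $0\le k\le d$. Then
\begin{equation}\label{shear}
f(s+k\tau+3L)=z_k\quad(1\le k<d),\qquad f(s+d\tau+3L)=z_d+2\eps\mu^dz_0 .
\end{equation}
For $1\le k\le d$ and $0\le r\le3$, the value $f(s+k\tau+rL)$ is a linear form in $z_0,\dots,z_d$ whose coefficients depend only on $k,r,d,\eps,\mu$. Moreover,
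\begin{equation}\label{over}
\sum_{k=1}^d|f(s+k\tau+rL)|^2\le\kappa^8\sum_{k=0}^d|z_k|^2,\qquad 0\le r\le3 .
\end{equation}
\end{lemma}

\begin{proof}
Put $g_{k,r}=(-1)^rf(s+k\tau+rL)$ and $v_{k,r}=g_{k,r}+g_{k,r-1}$. By \eqref{rec},
\begin{equation}\label{grec}
g_{0,-1}=g_{0,0}=g_{0,1},\qquad g_{k,r}=g_{k,r-1}+\mu w_k(r)\,v_{k-1,r}\quad(1\le k\le d,\ 0\le r\le3).
\end{equation}
Since $w_1(2)=w_1(3)=0$, the values $g_{0,2}$ and $g_{0,3}$ play no role in \eqref{grec}. This proves the statement on linear forms. It also shows that the vectors $\Gamma_r=(g_{0,-1},g_{1,r},\dots,g_{d,r})$ satisfy
\[
|\Gamma_r-\Gamma_{r-1}|\le\mu\big(|\Gamma_r|+|\Gamma_{r-1}|\big),\qquad 0\le r\le 3,
\]
in the Euclidean norm. Hence $|\Gamma_r|\le\kappa|\Gamma_{r-1}|$, which gives \eqref{over}.

For $d=1$, \eqref{shear} is immediate from \eqref{grec}. Let $d\ge2$. We claim that, for $1\le k<d$,
\begin{equation}\label{ind}
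g_{k,1}=g_{k,3}=g_{k,-1},\qquad g_{k,0}-g_{k,2}=2\mu^kg_{0,-1}.
\end{equation}
This holds for $k=1$, because $v_{0,0}=v_{0,1}=2g_{0,-1}$. If it holds for $k-1$, then
\begin{equation}\label{ind2}
v_{k-1,0}=v_{k-1,1},\qquad v_{k-1,2}=v_{k-1,3},\qquad v_{k-1,1}-v_{k-1,2}=2\mu^{k-1}g_{0,-1}.
\end{equation}
For $k<d$, the four successive increments of $g_{k,r}$ are therefore $\mu v_{k-1,1}$, $-\mu v_{k-1,1}$, $\mu v_{k-1,2}$ and $-\mu v_{k-1,2}$. This proves \eqref{ind} for $k$. Finally, \eqref{ind2} with $k=d$ gives
\[
g_{d,3}-g_{d,-1}=\eps\mu\,(v_{d-1,1}-v_{d-1,2})=2\eps\mu^dg_{0,-1}.
\]
Together with \eqref{ind}, this is \eqref{shear}.
\end{proof}

\subsection{Stability for rational delays}
Whenever $\tau/\ell$ is rational, we write
\begin{equation}\label{pq}
\tau=ph,\qquad L=qh,\qquad\text{with $h>0$ and $p,q$ coprime positive integers.}
\end{equation}
Let $N=p+4q$ and $P=Nh=\tau+8\ell$. With the words $w_k$ corresponding to $d=q$ and $\eps=(-1)^{p+1}$, form the concatenation
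\[
(W_0,\dots,W_{N-1})=(\underbrace{0,\dots,0}_{p},\,w_q,\,w_{q-1},\dots,w_1),
\]
and set
\begin{equation}\label{sigma}
\sigma=W_n\quad\text{on }[nL,nL+h)+P\Z,\qquad 0\le n<N .
\end{equation}
Since $q$ and $N$ are coprime, these sets partition $\R$. Thus $\sigma$ is a $P$-periodic switching signal that jumps only at multiples of $h$.

\begin{theorem}\label{rat}
Assume \eqref{pq}, let $\mu\in(0,1)$, and let $a=\mu\sigma$ on $[\tau,+\infty)$ with $\sigma$ given by \eqref{sigma}. Put $T=q(\tau+8\ell)$. Then every solution satisfies
\begin{equation}\label{floq}
(y,y_t)(\cdot,t+T)=(-1)^p(1-2\mu^q)\,(y,y_t)(\cdot,t),\qquad t\ge q\tau .
\end{equation}
If $\mu\neq2^{-1/q}$, there is a constant $M$, depending only on $\ell,\tau,\mu$, such that
\begin{equation}\label{rate}
E(t)\le Me^{-\omega t}E(0)\quad(t\ge0),\qquad \omega=-\frac{2\ln|1-2\mu^q|}{q(\tau+8\ell)}>0 .
\end{equation}
If $\mu=2^{-1/q}$, every solution vanishes for $t\ge2q\tau+8q\ell$.
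\end{theorem}

\begin{proof}
Put $\lambda=(-1)^p(1-2\mu^q)$. Fix $s\in(0,h)$ and let $s_i=s+iP$. Since $P=\tau+4L$ and $NL=qP$, we have
\begin{equation}\label{cong}
k\tau+rL\equiv\big(p+4(q-k)+r\big)L\pmod P .
\end{equation}
By construction, $W_{p+4(q-k)+r}=w_k(r)$ for $1\le k\le q$ and $0\le r\le3$. Also $W_0=W_1=0$; when $p=1$, this uses $w_q(0)=0$. Therefore $a$ has a $(q,\eps)$-block at $s_i$ for every $i\ge0$.

For $i\ge0$, let $Z_i=(Z_i^0,\dots,Z_i^{q-1})$, where $Z_i^k=f(s_i+k\tau-L)$. The gain vanishes at $s_i+nL$ for $0\le n<p$, so
\begin{equation}\label{free}
f(s_i+nL)=(-1)^{n+1}Z_i^0,\qquad 0\le n<p .
\end{equation}
As $q\tau=pL$, it follows that $f(s_i+q\tau-L)=(-1)^pZ_i^0$. Since $s_i+k\tau+3L=s_{i+1}+(k-1)\tau-L$, the identities \eqref{shear} become
\[
Z_{i+1}=(Z_i^1,\dots,Z_i^{q-1},\lambda Z_i^0).
\]
Hence $Z_{i+q}=\lambda Z_i$ for all $i\ge0$.

Now consider the sets
\[
C_i=\{s_i+nL:0\le n<p\}\cup\{s_i+k\tau+rL:1\le k\le q,\ 0\le r\le3\},\qquad i\in\Z.
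\]
By \eqref{free} and Lemma \ref{block}, for $i\ge0$ the values of $f$ on $C_i=C_0+iP$ are linear forms in $Z_i$, with coefficients independent of $i$. As $T=qP$, we obtain $f(t+T)=\lambda f(t)$ for $t\in C_i$ and $i\ge0$.

By \eqref{cong} and the coprimality of $q$ and $N$, the sets $C_i$, $i\in\Z$, cover $s+h\Z$. For $i<0$, the elements of $C_i$ are at most $s+(q-1)\tau-L$, which is less than $q\tau-L$. Thus $f(t+T)=\lambda f(t)$ for almost every $t>q\tau-L$. By Theorem \ref{wp}, this is \eqref{floq}. The other assertions follow, since $|\lambda|<1$ and $\|\Phi(t)\|$ is bounded on $[0,q\tau+T]$.
\end{proof}

\subsection{Stability for irrational delays}

\begin{theorem}\label{irr}
Let $\tau/\ell$ be irrational and $\mu\in(0,1)$. There is a switching signal $\sigma$, depending only on $\ell,\tau,\mu$, such that for $a=\mu\sigma$ and all data in $\cV$,
\[
\sup_{t\ge0}E(t)\le45e^2\kappa^8E(0)\qquad\text{and}\qquad\lim_{t\to+\infty}E(t)=0 .
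\]
\end{theorem}

The signal is built from finite pieces. A \emph{program} is a switching signal $\sigma$ on an interval $[0,nL)$, with $n\in\N$ and $nL\ge\tau$, that vanishes on $[0,\tau)$. Let $\Phi$ be associated with $a=\mu\sigma$. We call $\Phi(nL)$ the \emph{outcome} of the program and $\sup_{t\le nL}\|\Phi(t)\|$ its \emph{overshoot}.

Suppose a program is started at a time $t_0\in L\N$. Its initial pause makes the measurements taken before $t_0$ irrelevant. Applying Theorem \ref{wp} to $(-1)^{t_0/L}f(t_0+\cdot)$, we get $X_{t_0+t}=\Phi(t)X_{t_0}$. Hence programs can be concatenated, and their outcomes are then composed.

\begin{lemma}\label{prog}
Under the assumptions of Theorem \ref{irr}, let $X\in\cH$ and $\eta\in(0,1)$. There is a program with overshoot at most $3\sqrt5\,\kappa^4$ whose outcome $G$ satisfies $\|G\|\le1+\eta$ and $\|GX\|\le\eta$.
\end{lemma}

\begin{proof}
\emph{Step 1: a polynomial.} Choose a finite linear combination $Y$ of the $e_k$ with $\|X-Y\|\le\eta/4$. We construct $Q(z)=1+\sum_{d=1}^mc_dz^d$ such that
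\begin{equation}\label{Q}
c_d\in2\mu^d\Z,\qquad \|Q\|_\infty:=\max_{|z|=1}|Q(z)|\le1+\eta,\qquad\|Q(S)Y\|\le\eta/4 .
\end{equation}
Let $\Lambda$ be a finite subset of the unit circle, invariant under conjugation, that contains $\zeta_k$ for each $e_k$ occurring in $Y$. Put $\eta'=\eta/(8+8\|Y\|)$. Choose an integer $D\ge1$ with $\sum_{d\ge D}\mu^d\le\eta'$, and $\rho\in(0,1)$ with $\rho^{-\#\Lambda/2}\le1+\eta'$. The function
\[
R(z)=\prod_{\zeta\in\Lambda}\frac{1-(z/\zeta)^D}{1-\rho(z/\zeta)^D}
\]
is holomorphic near the closed unit disc and vanishes on $\Lambda$. Its Taylor coefficients are real, and $R(z)=1+O(z^D)$. For $|w|=1$ we have $|1-\rho w|^2=(1-\rho)^2+\rho|1-w|^2$, so $\|R\|_\infty\le1+\eta'$.

Truncate the Taylor series of $R$ with uniform error at most $\eta'$. Then replace each coefficient of degree $d\ge D$ by a nearest element of $2\mu^d\Z$, which changes it by at most $\mu^d$. The resulting polynomial satisfies $\|Q-R\|_\infty\le2\eta'$, and \eqref{Q} follows.

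\emph{Step 2: the operator $G$.} We use the classical Kakutani towers of the irrational rotation $s\mapsto s+\tau$ of $\R/L\Z$. Let $0<\beta<L$. The first return time to $[0,\beta)$ is bounded, by minimality. Hence $[0,\beta)$ splits into finitely many intervals $J_\alpha$ on each of which the return time is a constant $n_\alpha$. The \emph{levels} $J_\alpha+k\tau$, $0\le k<n_\alpha$, partition $\R/L\Z$. Define $G$ on $\cH$ by
\[
(G\varphi)(s+k\tau)=\varphi(s+k\tau)+\sum_{d=1}^{\min(k,m)}c_d\,\varphi\big(s+(k-d)\tau\big),\qquad s\in J_\alpha,\quad0\le k<n_\alpha .
\]
On each column $\xi=(\varphi(s+k\tau))_{0\le k<n_\alpha}$, the operator $G$ acts as a finite section of the convolution on $\ell^2(\Z)$ with symbol $Q$. Thus $\|G\|\le\|Q\|_\infty\le1+\eta$.

The function $GY-Q(S)Y$ is bounded by $\|Y\|_{L^\infty}\sum|c_d|$. It vanishes outside the levels with $k<m$, whose total measure is at most $m\beta$. We take $\beta$ so small that $\|GY-Q(S)Y\|\le\eta/4$. Then $\|GX\|\le2\|X-Y\|+\|GY\|\le\eta$.

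\emph{Step 3: realization of $G$.} Let $1\le d\le k<n_\alpha$, $\eps=\pm1$ and $J=J_\alpha+(k-d)\tau$. The intervals $J+j\tau$, $0\le j\le d$, are disjoint modulo $L$. So we may define an \emph{elementary program}, on a sufficiently long interval, by
\[
\sigma=w_j(r)\ \text{ on }J+j\tau+rL\quad(1\le j\le d,\ 0\le r\le3),\qquad\sigma=0\ \text{ elsewhere}.
\]
The gain $\mu\sigma$ has a $(d,\eps)$-block at each positive $s\in J$, and $f(t)=-f(t-L)$ wherever $\sigma(t)=0$. By \eqref{shear}, the outcome adds $2\eps\mu^d\varphi(s)$ to $\varphi(s+d\tau)$ for $s\in J$, and leaves $\varphi$ unchanged on all the other levels. At any intermediate time, the modulus of the state at $s+j\tau$, for $s\in J$ and $1\le j\le d$, is one of the five numbers $|f(s+j\tau+rL)|$, $-1\le r\le3$. The state on the remaining levels does not change. By \eqref{over}, the overshoot is at most $\sqrt5\,\kappa^4$.

Treat the towers one after another, and the levels of each tower in the order $k=n_\alpha-1,\dots,1$. At level $k$, for each $d\le\min(k,m)$ with $c_d\ne0$, run the elementary program with $\eps=\operatorname{sgn}c_d$ exactly $|c_d|/(2\mu^d)$ times. The levels below $k$ still carry their original values, so the outcome of the concatenation is $G$.

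Between two elementary programs, a column $\xi$ has been replaced by a column $\xi'$ of the following form. Above some level $k$ it agrees with $G\xi$, and below that level it agrees with $\xi$. At level $k$ it equals $\xi_k+\sum_dc_d'\xi_{k-d}$, with $|c_d'|\le|c_d|$. Since $1+\sum c_d^2\le\|Q\|_\infty^2\le4$, we get $|\xi'|^2\le(4+1+4)|\xi|^2$. The overshoot of the concatenation is therefore at most $3\sqrt5\,\kappa^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{irr}]
Let $(\varphi_n)_{n\ge1}$ list a countable dense subset of $\cH$, with each element repeated infinitely often. Define programs with outcomes $G_1,G_2,\dots$ inductively, by applying Lemma \ref{prog} with $X=G_{n-1}\cdots G_1\varphi_n$ and $\eta=2^{-n}$. Their concatenation is a switching signal on $[0,+\infty)$, since each program lasts at least $L$.

Let $t_n$ be the end of the $n$th program, and let $C=3\sqrt5\,e\kappa^4$. As $\prod_n(1+2^{-n})\le e$, we have
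\[
\|\Phi(t)\|\le C\quad(t\ge0),\qquad\|\Phi(t)\varphi_n\|\le C\,2^{-n}\quad(t\ge t_n).
\]
Thus $\Phi(t)\varphi\to0$ for $\varphi$ in a dense set, and hence for every $\varphi\in\cH$.
\end{proof}

Unlike \eqref{sigma}, this construction gives no uniform lower bound on the time between two switches.

\section{Sharpness of the results}

\subsection{Obstructions to stability}

\begin{theorem}\label{neg}
Let $\tau>0$ and let $a$ be any gain.
\begin{enumerate}
\item[(i)] If $a$ takes only integer values, the solution with data $(y_0,y_1)=(2x,0)$ satisfies $E(t)\ge E(0)$ for all $t\ge0$. In particular, for $\mu=1$ no switching signal gives strong stability.
\item[(ii)] If $\tau/\ell$ is irrational, then $\|\Phi(t)\|\ge1$ for all $t\ge0$. For every positive function $\psi$ tending to $0$ at infinity, some solution satisfies $\limsup_{t\to+\infty}E(t)/\psi(t)=+\infty$.
\item[(iii)] If $\tau$ is not an integer multiple of $2\ell$, and if $a\ge0$ or $a\le0$, the system is not strongly stable.
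\end{enumerate}
\end{theorem}

The last case in the proof of (iii) uses the positivity of $2\times2$ determinants. This idea comes from the theory of monotone cyclic feedback systems and cyclic total positivity \cite{MS,BSZM}.

\begin{proof}
(i) Here $f=1$ on $[-L,0)$. By \eqref{rec} and induction, all values of $f$ are odd integers. Hence $E(t)\ge L=E(0)$.

\smallskip
(ii) By \eqref{rep},
\[
\langle\Phi(t)e_k,e_k\rangle=F_t(\zeta_k),\qquad\text{where}\quad F_t(z)=\sum_{j\ge0}b_j(t)z^j,\quad b_j(t)=\frac1L\int_{t-L}^t\gamma_j(s)\,ds .
\]
The function $F_t$ is a polynomial with $F_t(0)=1$, and the points $\zeta_k$ are dense in the unit circle. By the maximum principle,
\begin{equation}\label{max}
\|\Phi(t)\|\ge\max_{|z|=1}|F_t(z)|\ge1 .
\end{equation}
The second assertion follows from the uniform boundedness principle, applied to the operators $\psi(n)^{-1/2}\Phi(n)$, $n\in\N$.

\smallskip
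(iii) Choose $\delta=\pm1$ with $\delta a\ge0$.

Suppose first that $\tau/\ell$ is irrational and that the system is strongly stable. Then $\sup_t\|\Phi(t)\|<\infty$. By \eqref{gam} and induction, $\delta^j\gamma_j(t)\ge\delta^j\gamma_j(t-L)\ge0$ for $t\ge0$. So each $\delta^jb_j(t)$ is nonnegative and nondecreasing in $t$. The sum of these terms is $F_t(\delta)$, which is bounded by \eqref{max}. By monotone convergence, $(b_j(t))_j$ converges in $\ell^1$ as $t\to+\infty$. Hence $F_t$ converges uniformly on the closed unit disc to a function $F$ with $F(0)=1$. Strong stability gives $F(\zeta_k)=0$ for all $k$. Then $F$ vanishes on the unit circle, which contradicts the maximum principle.

Now assume \eqref{pq} with $q\ge2$, and fix $s\in(0,h)$. For $(k,r)\in\Z^2$, call $kp+rq$ the \emph{index} of $(k,r)$. Put
\[
g_{k,r}=\delta^k(-1)^rf(s+k\tau+rL)\qquad\text{if the index is at least }-q .
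\]
Put $v_{k,r}=g_{k,r}+g_{k,r-1}$ if the index is nonnegative, and $v_{k,r}=0$ otherwise. If the index is $n\ge0$, then \eqref{rec} gives
\begin{equation}\label{gate}
g_{k,r}=g_{k,r-1}+\alpha_nv_{k-1,r},\qquad v_{k,r}=2g_{k,r-1}+\alpha_nv_{k-1,r},\qquad\alpha_n=|a(s+nh)| .
\end{equation}
The shift $(k,r)\mapsto(k+q,r-p)$ preserves the index and multiplies $g$ and $v$ by $\chi=\delta^q(-1)^p$.

Let $\theta=1$ if $\chi=1$, and $\theta=e^{\ii\pi/q}$ if $\chi=-1$. The intervals $(0,h)+k\tau$, $0\le k<q$, tile $\R/L\Z$ up to a finite set. Since $\theta^q=\chi$, we can choose the data so that $X_0(s+k\tau)=\delta^k\theta^k$ for all $k\in\Z$ and $s\in(0,h)$. Then $g_{k,r}=\theta^k$ for indices in $[-q,0)$.

If $\chi=1$, then \eqref{gate} gives $g_{k,r}\ge1$ throughout. So $E(t)\ge L$ for all $t$.

Let $\chi=-1$. For each $n\ge0$ we form a doubly infinite list by concatenating the following groups, in increasing order of $k\in\Z$. Group $k$ begins with the unique $g_{k,r}$ of index in $[n-q,n)$, which we denote by $x_k$. It continues with the $v_{k,r}$ of index in $[n-p,n)$, if there are any, in decreasing order of $r$. Any $q$ consecutive groups have $p+q$ entries in total, and the list $(V_i)_{i\in\Z}$ satisfies $V_{i+p+q}=-V_i$. Write $z\wedge z'=\operatorname{Im}(\bar zz')$. We claim that
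\begin{equation}\label{wedge}
V_i\wedge V_j\ge0\qquad\text{whenever }i<j<i+p+q .
\end{equation}
Since $V_j\wedge V_{i+p+q}=V_i\wedge V_j$, it is enough to check this within any one window of $p+q$ consecutive entries.

For $n=0$ the claim holds, because $x_k=e^{\ii\pi k/q}$ and the other entries vanish. The passage from $n$ to $n+1$ changes one adjacent pair in each period. Namely, if $(k,r)$ has index $n$, the last entry $v=v_{k-1,r}$ of group $k-1$ and the first entry $x=g_{k,r-1}$ of group $k$ are replaced by
\[
(g_{k,r},v_{k,r})=(x+\alpha_nv,\ 2x+\alpha_nv).
\]
Take the window that starts with this pair. The wedge product of the two new entries is $\alpha_n\,v\wedge x\ge0$. Each new entry is a nonnegative combination of $v$ and $x$, so its wedge product with each later entry of the window is nonnegative. This proves \eqref{wedge} for all $n$.

Since $q\ge2$, a step changes at most one of $x_0$ and $x_1$. If it changes $x_1$, then $v$ lies in group $0$, and $x_0\wedge x_1$ increases by $\alpha_n\,x_0\wedge v\ge0$. If it changes $x_0$, then $v$ lies strictly between $x_{-1}$ and $x_1$, which are at most $p+q$ places apart. In that case $x_0\wedge x_1$ increases by $\alpha_n\,v\wedge x_1\ge0$. Therefore, for every $n$,
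\[
|x_0|^2+|x_1|^2\ge2\,x_0\wedge x_1\ge2\sin(\pi/q).
\]
The numbers $|x_0|$ and $|x_1|$ are the values of $|f|$ at two distinct points of $(s+h\Z)\cap(nh-L,nh)$. Integration over $s\in(0,h)$ gives $E(nh)\ge2h\sin(\pi/q)>0$ for all $n$.
\end{proof}

\subsection{Extinction time and decay rate}

\begin{theorem}\label{opt}
Assume \eqref{pq} and let $a$ be any gain.
\begin{enumerate}
\item[(i)] If $E(t_*)=0$ for all solutions, then $t_*\ge\max(q\tau+2\ell,\ \tau+2q\ell)$.
\item[(ii)] Let $c=e(1+\tau/\ell)$ and suppose that $|a|\le\mu<1/c$. If $E(t)\le Me^{-\omega t}E(0)$ for all solutions and all $t\ge0$, then
\[
\omega\le-\frac{1}{q\ell}\ln\big(1-(c\mu)^q\big).
\]
\end{enumerate}
\end{theorem}

The extinction time $2q\tau+8q\ell$ of Theorem \ref{rat} is at most $6$ times the bound in (i). For fixed $\tau$ and $\ell$, the rate \eqref{rate} and the bound in (ii) are both of order $\mu^q$ as $\mu\to0$.

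\begin{proof}
Relation \eqref{rec} links only points of the same coset $s+h\Z$. On each coset it is a linear recurrence with $q$ initial values.

\smallskip
(i) Suppose that $t_*<q\tau+L$. Choose an open interval $J\subset(t_*-L,\min(t_*,q\tau))$ of length in $(0,h)$. Let $X_0=1$ on $J$ and $X_0=0$ outside $J+L\Z$. For $t\in J$ we have $X_0(t-j\tau)=0$ if $0<j<q$, and $\gamma_j(t)=0$ if $j\ge q$. By \eqref{rep}, $f=1$ on $J$. So $E(t_*)>0$, a contradiction.

Suppose next that $t_*<\tau+qL$. Apply the hypothesis to the $q$ data for which $f|_{[-L,0)}$ is the indicator function of $[-jh,-jh+h)$, $1\le j\le q$. We find that, for almost every $s$, all solutions of the recurrence on $s+h\Z$ vanish at the points of $[t_*-L,t_*)$. Fix such an $s$ in $(t_*-qL,\tau)\setminus h\Z$.

The set $(s+L\Z)\cap(\tau,t_*)$ has at most $q-1$ points. So there is a solution of the recurrence, with initial values not all zero, that satisfies $f(t)+f(t-L)=0$ at these points. The same equality holds for $0<t<\tau$. Hence $|f|$ is constant on $(s+L\Z)\cap(-L,t_*)$, and this constant is $0$. By \eqref{rec}, we then have $f(t)+f(t-L)=0$ on $(s+\tau+L\Z)\cap(0,t_*)$. Repeating the argument, we find that $f$ vanishes on $(s+k\tau+L\Z)\cap(-L,t_*)$ for $0\le k<q$. So all the initial values vanish, a contradiction.

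\smallskip
(ii) Fix $s\in(0,h)$ and an integer $m\ge1$. Let $\xi=(X_0(s+jh))_{0\le j<q}$ and $f_n=f(s+nh)$. For $0\le n<mq$, put $u_n=f_n+f_{n-q}$ and $v_n=f_n-f_{n-q}$. Let $U$ be the nilpotent shift on $\mathbb C^{mq}$, $(Uu)_n=u_{n-1}$. Define the matrices $O$, $K$ and $B$ by
\[
(O\xi)_{j+rq}=(-1)^r\xi_j,\qquad K=I+2\sum_{j\ge1}(-1)^jU^{jq},\qquad B=\operatorname{diag}\big(a(s+nh)\big)\,U^p .
\]
We have $f_n=(O\xi)_n+\sum_{0\le j\le n/q}(-1)^ju_{n-jq}$ and $v_n=2f_n-u_n$. Together with \eqref{rec}, this gives
\[
v=2O\xi+Ku,\qquad u=Bv,\qquad\big(X_{mL}(s+jh)\big)_{0\le j<q}=\xi+O^\top u .
\]
Thus $\Phi(mL)$ acts on the coset by the $q\times q$ matrix $\Phi_s=I+2O^\top(I-BK)^{-1}BO$. The matrix $BK$ is strictly lower triangular, and $2OO^\top=K+K^\top$. By Sylvester's determinant identity,
\[
\det\Phi_s=\det\big(I+(I-BK)^{-1}B(K+K^\top)\big)=\det(I+BK^\top).
\]

Let $\vartheta=(1+q/p)^{1/q}$. Conjugation by $\operatorname{diag}(\vartheta^n)$ turns $U$ into $\vartheta U$ and $U^\top$ into $\vartheta^{-1}U^\top$. So the spectral radius of $BK^\top$ is at most
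\[
\mu\,\vartheta^p\Big(1+\frac2{\vartheta^q-1}\Big)\le\mu e\Big(1+\frac{2p}q\Big)=c\mu<1 .
\]
The entry $(n,n')$ of $BK^\top$ vanishes unless $n-n'\equiv p\pmod q$. Hence $\operatorname{tr}\big((BK^\top)^j\big)=0$ unless $q$ divides $j$. Expanding the logarithm of the determinant in traces, we get
\[
\ln|\det\Phi_s|\ge-\sum_{j\ge1}\frac{mq\,(c\mu)^{jq}}{jq}=m\ln\big(1-(c\mu)^q\big).
\]
Finally, $\|\Phi_s\|\ge|\det\Phi_s|^{1/q}$, so
\[
Me^{-\omega mL}\ge\|\Phi(mL)\|^2=\operatorname*{ess\,sup}_{0<s<h}\|\Phi_s\|^2\ge\big(1-(c\mu)^q\big)^{2m/q}.
\]
Letting $m\to\infty$ gives the result.
\end{proof}

\section{Two examples}

We take $\ell=1$. The computations below are exact.

First let $\tau=2$, as in \cite{ACS}. The signal \eqref{sigma} equals $1$ on $[4,6)+10\Z$ and $0$ elsewhere. On an active interval, \eqref{rec} reduces to $f(t)=-(1-2\mu)f(t-2)$. Each active interval thus multiplies the energy by $(1-2\mu)^2$. For $\mu=1/2$, the string is at rest from $t=6$ on.

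Next let $\tau=1$. By Theorem \ref{neg}(iii), no constant gain and no on--off switching of a constant gain stabilizes the system. Here $p=1$, $q=2$, $h=1$, and the signal has period $9$. Fix $s\in(0,1)$, and put $A=f(s-2)$ and $B=f(s-1)$. Then \eqref{rec} gives the following values.
\[
\begin{array}{c|r|l}
n&\sigma\text{ on }[n,n+1)&f(s+n)\\ \hline
0&0&-A\\
1&1&-B-2\mu A\\
2&0&A\\
3&-1&B\\
4&1&-(1-2\mu^2)A+2\mu B\\
5&0&-B\\
6&-1&(1-2\mu^2)A\\
7&0&B\\
8&0&-(1-2\mu^2)A
\end{array}
\]
One period sends $(A,B)$ to $(B,-(1-2\mu^2)A)$. Two periods multiply the state by $-(1-2\mu^2)$, in agreement with \eqref{floq}. For $\mu=1/\sqrt2$, the string is at rest from $t=18$ on.

\end{document}
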